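# Data Cannot Shorten Robust Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted sequential search with recall when the value distribution is unknown. We ask whether a policy that guarantees a fraction $r$ of the full-information reward on every distribution can use its observations to finish sooner on favorable ones. It cannot. For every discount factor and every achievable $r$, a policy that fixes its number of explorations in advance, using at most one coin toss, minimizes the expected search duration under *every distribution simultaneously*. We use this result to compute the exact trade-off between a guarantee for arbitrary distributions and a guarantee for uniform distributions. We do the same for monotone hazard rate distributions, outside a range of $r$ that vanishes as the discount factor tends to one. In that limit, the best guarantee $c$ on either class solves $c\log(1/c)=r$. The same curve is the optimal worst-case trade-off for a searcher who holds a conjectured distribution. Finally, if values are known to lie in $[1,R]$, data can shorten the search on constant observations, but only by a fraction $(\log R)^{-1+o(1)}$.

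## 1 Introduction

We work in the model of Brown and Uru (2025), where a decision maker (DM) faces the search problem of Weitzman (1979) without knowing the distribution of values. Call a policy *$r$-robust* if, on every distribution, it earns at least a fraction $r$ of the reward of Pandora's rule, the optimal policy under full information. Brown and Uru obtain strong guarantees from *static* policies, which fix the number of explorations in advance. That number depends heavily on what the DM assumes. With discount factor $\delta$ and $N:=1/(1-\delta)$, it is about $N$ for arbitrary distributions, $0.31N$ for monotone hazard rate (MHR) distributions, and $\sqrt N$ for uniform distributions.

A DM who is unsure of the class would like to keep a guarantee for arbitrary distributions and still stop early when the observations look tame. Sequential testing suggests that this is possible, since there the same error guarantees can be met with fewer observations on average than a fixed sample requires (Wald and Wolfowitz 1948). We ask whether there is any distribution on which an $r$-robust policy can be faster than the static policy with the same guarantee.

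Our main result is that there is none, even a point mass. Hence no rule for reacting to positive observations improves uniformly on a static policy of length below $N$. We then compute the price of robustness on the MHR and uniform classes and for a conjectured distribution. Lastly, we measure how much a known bound on values helps.

The closest work is Brown and Uru (2025), whose workshop version we cite throughout. They bound the best achievable $r$ between $1/e$ and $1/(1+\delta)$, and they use a Pareto prior to prove that a static policy is maximin optimal for uniform distributions. Our main argument applies that prior to a family grafted onto an arbitrary distribution. This turns a worst-case bound into a constraint on behavior under each distribution. Schlag and Zapechelnyuk (2021) study the same search problem but require guarantees after every history.

For finite horizons without recall, Correa et al. (2019) prove a tight $1/e$ bound for unknown distributions, and AmaniHamedani et al. (2026) recover it from nested distributions with rapidly growing values. Our hard instances share these two features. In that model, Bai et al. (2025) and Kehne and Kesselheim (2025) give trade-offs between robustness and performance on a predicted distribution, and they show that the two optima are incompatible. We do not know of an exact frontier there. All proofs are in the appendix.

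## 2 Model

Values $v_1,v_2,\dots$ are independent draws from a distribution $F$ on $[0,\infty)$ with finite mean, and $M_n:=\max_{i\le n}v_i$. A policy $\pi$ maps each history measurably to a stopping probability. It induces a *duration* $\tau\in\{1,2,\dots,\infty\}$ and earns $V^\pi_F:=\mathbb E_F[\delta^\tau M_\tau]$, with reward zero if $\tau=\infty$. The *Pandora benchmark* $V_F^*:=\max_\pi V_F^\pi$ is the unique solution of
$$V=\delta N\,\mathbb E(v-V)^+ .$$
It is attained by accepting the first value that is at least $V^*_F$. A policy is $r$-robust if $V_F^\pi\ge rV_F^*$ for all $F$.

The static policy $\pi_n$ has $\tau=n$. Let $m$ be the largest integer strictly below $N$, and let
$$r_n:=n\delta^{n-1}/N .$$
Then $r_1<\dots<r_m=\max_n r_n$, and $r_m\ge 1/e$ is the guarantee in Theorem 1 of Brown and Uru (2025).

For $r\in[r_1,r_m]$, let $\nu_r$ be the random integer, supported on at most two consecutive elements of $\{1,\dots,m\}$, with $\mathbb E[r_{\nu_r}]=r$. For $r<r_1$, let $\nu_r:=1$. The static policy $\pi_{\nu_r}$ draws $\nu_r$ before the search and explores that many alternatives. We write
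$$C(r):=\mathbb E[\delta^{\nu_r-1}].$$
For fixed $r\in(0,1/e]$ and $\delta\to1$, the ratio $\nu_r/N$ tends to the root $t\in(0,1]$ of $te^{-t}=r$. Therefore $C(r)\to c(r):=e^{-t}$, the solution in $[1/e,1)$ of
$$c\log(1/c)=r .$$

## 3 Search Duration for Arbitrary Distributions

We begin with the guarantee of static policies. The robustness claim below follows from the results of Brown and Uru (2025). We add a remainder term for use in Section 6. Let $\varphi(q):=\delta(1-q)/(1-\delta q)$.

**Proposition 1** *For every $F$, we have $V_F^*\le\int_0^\infty\varphi(F(x))\,dx$. For $n\le m$ and $q\in[0,1]$, we have*
$$\delta^n(1-q^n)\ \ge\ r_n\varphi(q)+\tfrac12\delta^n(1-n/N)(1-q^n)^2 .$$
*In particular, $\pi_{\nu_r}$ is $r$-robust for every $r\le r_m$.*

We next show how robustness constrains a policy under one given distribution $F$. Adding a single rare, large value to $F$ does not give a sharp constraint, because a policy can recognize that value and stop at once. We instead add a continuum of rapidly growing values with an unknown upper end.

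Fix $A>1$ and $K>0$ with $K\ge A^2V_F^*/\delta$, and put $k:=AN$. For $u\ge1$, draw $X\sim F$ and an independent *label* $\xi$ uniform on $(0,u)$. Let $F_u$ be the distribution of
$$v=\begin{cases}X,&\xi\le1,\\ K\xi^{k},&\xi>1.\end{cases}$$
Thus $F_1=F$. For $\beta>0$, define
$$h(j):=\frac{j}{j+\beta},\qquad h(\infty):=1,\qquad \Gamma(\beta):=\max_{j\ge1}\frac{\delta^{j-1}(j+\beta)}{N}.$$

**Proposition 2** *Let $r\in(0,1]$ and $\beta,L>0$. If $V^\pi_{F_u}\ge rV^*_{F_u}$ for all $u\in(1,e^{L/N}]$, then*
$$\Gamma(\beta)\,\mathbb E_F[h(\tau)]\ \ge\ r-\frac{3+(1+\beta/N)\log A}{A}-e^{-\beta L/N}.$$
*In particular, an $r$-robust policy satisfies, for every $F$ and every $\beta>0$,*
$$r\le\Gamma(\beta)\,\mathbb E_F\!\left[\frac{\tau}{\tau+\beta}\right].\tag{1}$$

The proof places a Pareto prior with exponent $\beta$ on $u$. Under this prior, the probability of stopping before any label exceeds one is exactly $1-\mathbb E_F[h(\tau)]$. On that event the policy earns almost nothing. On its complement, the policy earns at most about $\Gamma(\beta)$ of the benchmark on average, however it adapts. Choosing $\beta$ according to $r$ gives our main result.

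**Theorem 1** *Let $\delta\in(0,1)$ and $r\in(0,r_m]$. For every $r$-robust policy and every distribution $F$, we have*
$$\mathbb E_F[\tau]\ge\mathbb E[\nu_r]\qquad\text{and}\qquad \mathbb E_F[\delta^{\tau-1}]\le C(r).$$
*If the first inequality is an equality, then $\tau$ has the law of $\nu_r$ under $F$. That is, $\pi_{\nu_r}$ is a fastest $r$-robust policy under all distributions simultaneously.*

The theorem covers every achievable guarantee, since letting $\beta\to0$ in (1) gives $r\le r_m$.

One might still hope to improve a static policy by a cautious exception, such as stopping after a very long run of identical values. Every such exception loses on some distribution.

**Corollary 1** *Let $n<N$. If $V^\pi_F\ge V_F^{\pi_n}$ for all $F$, then $\tau=n$ almost surely under every distribution on $(0,\infty)$.*

Both restrictions are needed. It costs nothing to continue while all observed values are zero. For $n\ge N$, the policy $\pi_{n-1}$ dominates $\pi_n$, because $\mathbb E[M_n]/n$ is nonincreasing in $n$.

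## 4 Price of Robustness for Monotone Hazard Rate Distributions

Suppose that the DM expects $F$ to lie in a class $\mathcal F$ but insists on the guarantee $r$ in case this is wrong. The best performance available on $\mathcal F$ is
$$\rho(\mathcal F,r):=\sup_{\pi\ r\text{-robust}}\ \inf_{F\in\mathcal F}\frac{V_F^\pi}{V_F^*},$$
where we exclude the point mass at zero.

The MHR class $\mathcal F_{\rm mhr}$ consists of the laws of $g(E)$, where $E$ is standard exponential and $g$ is nonnegative, nondecreasing and concave. As in Brown and Uru (2025), it includes point masses. Let $H_n$ be the $n$th harmonic number, and let $n_0$ be the least $n$ with $(n+1)H_n\ge N/(1-e^{-\delta})$.

**Theorem 2** *If $n_0\le m$ and $r\in[r_{n_0},r_m]$, then $\rho(\mathcal F_{\rm mhr},r)=C(r)$, and $\pi_{\nu_r}$ attains this value.*

Since $n_0=O(N/\log N)$, the theorem applies to each fixed $r\in(0,1/e]$ once $\delta$ is close enough to one. We do not determine the frontier for $r<r_{n_0}$.

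**Uniform Distributions.** For the class $\mathcal F_{\rm unif}$ of uniform distributions on $(0,u)$ with $u$ unknown, we obtain the whole frontier at every $\delta$. Following Brown and Uru (2025), let $n_{\rm unif}:=\lfloor\sqrt N\rfloor$ and $\kappa_\delta:=\delta/(1-\sqrt{1-\delta^2})$, so that the benchmark equals $u/\kappa_\delta$.

**Theorem 3** *For $\delta\in(0,1)$ and $r\in[r_{n_{\rm unif}},r_m]$, we have*
$$\rho(\mathcal F_{\rm unif},r)=\kappa_\delta\,\mathbb E\!\left[\frac{\delta^{\nu_r}\nu_r}{\nu_r+1}\right],$$
*and $\pi_{\nu_r}$ attains this value.*

For smaller $r$, the constraint does not bind, because $\pi_{n_{\rm unif}}$ is maximin optimal (Brown and Uru 2025, Theorem 3). Both frontiers converge to $c(r)$ as $\delta\to1$.

For example, take $\delta=0.99$ and $r=30\%$. Every $r$-robust policy makes at least $48.2$ explorations on average under every distribution. The best MHR guarantee is $62.2\%$. The best uniform guarantee is $69.5\%$, compared with $94.8\%$ without the robustness requirement.

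## 5 Price of Robustness for a Conjectured Distribution

Now suppose that the DM conjectures a specific distribution, with reservation value $z$. Let $\tau_z$ be the first time a value is at least $z$, and let $V_F^z$ be the reward of stopping at $\tau_z$.

For $n\le m$, define a policy $\pi_{n,z}$ as follows. Draw a deadline $T$, equal to $m$ with probability $r_n/r_m$ and infinite otherwise, and stop at
$$\tau=\max\{n,\min\{\tau_z,T\}\}.$$
The idea of following a prediction only in a middle phase comes from Bai et al. (2025) and Kehne and Kesselheim (2025). Here the end of that phase is randomized.

**Theorem 4** *For $r\in(0,r_m]$ and $z\ge0$, the policy $\pi_{\nu_r,z}$ is $r$-robust and earns at least $\delta C(r)V_F^z$ under every $F$. Consequently,*
$$\delta C(r)\le\inf_F\rho(\{F\},r)\le C(r).$$

The two bounds meet at $c(r)$ as $\delta\to1$. Moreover, every light-tailed distribution is asymptotically a worst case.

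**Corollary 2** *Suppose that $F$ has bounded support, or that $(1-F(ax))/(1-F(x))\to0$ as $x\to\infty$ for every $a>1$. Then $\rho(\{F\},r)\to c(r)$ as $\delta\to1$, for each $r\in(0,1/e]$.*

Thus a patient DM who insists on the guarantee $1/e$ earns asymptotically only $1/e$ of the benchmark on a uniform, exponential or lognormal distribution. This holds even if the DM has conjectured that distribution exactly.

## 6 Search Duration for Bounded Distributions

Theorem 1 relies on the possibility of very large values, so we ask how much a known bound helps. Fix $t\in(0,1)$ and let $n:=2\lfloor tN/2\rfloor$. Consider policies that earn at least $r_nV_F^*$ for every $F$ supported in $[1,R]$. Let $S(R)$ be the supremum, over these policies, of the relative saving $1-\mathbb E[\tau]/n$ under the point mass at one.

**Theorem 5** *There are positive constants $b_1,b_2,R_0$ and $\delta_0<1$, depending only on $t$, such that for $R\ge R_0$ and $\delta\ge\delta_0$,*
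$$\frac{b_1}{\log R}\ \le\ S(R)\ \le\ \frac{b_2(\log\log R)^2}{\log R}.$$

The upper bound follows from Proposition 2. For the lower bound, note that $[1,R]$ contains only about $\log_2R$ dyadic scales, so the maxima of two halves of the sample sometimes share a scale. Searching longer on that event creates a surplus, which pays for occasional early stopping. We leave the factor $(\log\log R)^2$ open.

## A Proofs

We set $\delta^\infty:=0$ and repeatedly use
$$V_F^\pi=\int_0^\infty\mathbb E_F[\delta^\tau;M_\tau>x]\,dx.\tag{2}$$

### A.1 Proof of Proposition 1

On $\{M_\tau>x\}$, the duration is at least the first time a value exceeds $x$. The expected discount at that time is $\varphi(F(x))$, so (2) gives the bound on $V_F^*$.

The second claim is trivial for $q=1$. For $q<1$, the identity $1-\delta q=1-q+q/N$ gives
$$\frac{\delta(1-q^n)}{\varphi(q)}=1-q^n+\frac{q+\dots+q^n}{N}.\tag{3}$$
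The right side is at least $n/N+(1-n/N)(1-q^n)$. Multiplying by $\delta^{n-1}\varphi(q)$ yields
$$\delta^n(1-q^n)\ge r_n\varphi(q)+\delta^{n-1}\varphi(q)(1-n/N)(1-q^n).$$
The right side of (3) is also at most $2$, so $\varphi(q)\ge\delta(1-q^n)/2$. This proves the second claim. Setting $q=F(x)$ and integrating shows that $\pi_n$ is $r_n$-robust. Averaging over $n=\nu_r$ finishes the proof. ∎

### A.2 Proof of Proposition 2

Generate the values from independent pairs $(X_i,\xi_i)$, and let $Z:=\max_{i\le\tau}\xi_i$. Let $s_j(x_1,\dots,x_j)$ be the probability that $\tau=j$ when the first $j$ labels are $x_1,\dots,x_j$. This function does not depend on $u$. Define measures on $(0,\infty)$ by
$$a_j(B):=\int_{(0,\infty)^j}\mathbf 1\{\max_i x_i\in B\}\,s_j(x)\,dx .$$
Then
$$\mathbb P_u(\tau=j,\,Z\in B)=u^{-j}a_j(B\cap(0,u]),\tag{4}$$
and in particular $a_j((0,1])=\mathbb P_F(\tau=j)$. Let $\mu(du):=\beta u^{-\beta-1}du$ on $(1,\infty)$. All interchanges below involve nonnegative terms.

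*Step 1: probabilities.* Put
$$w_j:=\frac{\beta}{j+\beta}\int_{(1,\infty)}z^{-j-\beta}a_j(dz).$$
Integrating (4) gives
$$1\ge\int\mathbb P_u(\tau<\infty)\,\mu(du)=\sum_j\frac{\beta}{j+\beta}\mathbb P_F(\tau=j)+\sum_jw_j .$$
Hence $\sum_jw_j\le\mathbb E_F[h(\tau)]$.

*Step 2: the policy's reward.* We have $M_\tau\le\max_{i\le\tau}X_i+KZ^k\mathbf 1\{Z>1\}$. The labels are independent of $(X_i)$, so $\tau$ is a randomized stopping time for $(X_i)$. The first term therefore contributes at most $V_F^*$ to the reward.

Let $D_u:=\delta Ku^k/A$. By (4) and the choice of $K$,
$$\frac{V^\pi_{F_u}}{D_u}\le\frac1A+G(u),\qquad G(u):=\frac kN\sum_j\delta^{j-1}u^{-j-k}\int_{(1,u]}z^ka_j(dz).$$
Integrating over $u$ and using Step 1,
$$\int G\,d\mu=\sum_j\frac{k}{k+j+\beta}\cdot\frac{\delta^{j-1}(j+\beta)}N\,w_j\le\Gamma(\beta)\,\mathbb E_F[h(\tau)].\tag{5}$$

*Step 3: the benchmark.* Let $y:=A^{-1/k}$ and $u\ge1/y$. Stopping at the first label above $uy$ is a randomized stopping rule under $F_u$. Evaluating it gives
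$$\frac{V^*_{F_u}}{D_u}\ge\frac{k}{k+1}\cdot\frac{1-y^{k+1}}{N(1-\delta y)}\ge1-\frac{2+\log A}A .$$
Here we used $k\ge A$, $y^{k+1}\le1/A$, and
$$N(1-\delta y)=1+\delta N(1-y)\le1+(\log A)/A.$$

*Step 4: conclusion.* By Steps 2 and 3 and the hypothesis, $G(u)\ge r-(3+\log A)/A$ for $1/y\le u\le e^{L/N}$. The remaining values of $u$ have $\mu$-measure at most
$$1-y^\beta+e^{-\beta L/N}\le\frac{\beta\log A}{NA}+e^{-\beta L/N}.$$
Since $G\ge0$ and $r\le1$, inequality (5) gives the first claim. Letting $A,L\to\infty$, with $K$ chosen accordingly, gives (1). ∎

### A.3 Proof of Theorem 1

The case $r\le r_1$ is trivial. Otherwise $r\in(r_n,r_{n+1}]$ for some $n$ with $n+1\le m$. The sequence $\gamma_j:=\delta^{j-1}(j+\beta)/N$ satisfies
$$\gamma_{j+1}-\gamma_j=\delta^{j-1}(N-1-\beta-j)/N^2.\tag{6}$$
Choose $\beta:=N-n-1>0$. Then $\gamma_n=\gamma_{n+1}=\Gamma(\beta)$. Since $\gamma_jh(j)=r_j$, we get $\Gamma(\beta)\mathbb E[h(\nu_r)]=r$. Thus (1) reads
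$$\mathbb E_F[h(\tau)]\ge\mathbb E[h(\nu_r)].\tag{7}$$

For the first claim, we may assume $\mathbb E_F[\tau]<\infty$. Let $\ell$ be the increasing affine function that agrees with $h$ at $n$ and $n+1$. By strict concavity, $\ell>h$ at all other positive integers. Hence
$$\ell(\mathbb E_F[\tau])\ge\mathbb E_F[h(\tau)]\ge\mathbb E[h(\nu_r)]=\ell(\mathbb E[\nu_r]).$$
Equality forces $\tau\in\{n,n+1\}$ almost surely, and then the mean determines the law.

For the second claim, the inequality $\gamma_j\le\Gamma(\beta)$ says that
$$\delta^{j-1}\le\frac{N\Gamma(\beta)}{\beta}\,(1-h(j)).\tag{8}$$
This also holds at $j=\infty$, and it is an equality at $j=n$ and $j=n+1$. Take expectations and apply (7). ∎

### A.4 Proof of Corollary 1

The policy $\pi$ is $r_n$-robust. We first show that $\mathbb E_F[\delta^\tau]\ge\delta^n$ forces $\tau=n$ almost surely under $F$.

Choose $\beta$ strictly between $\max\{0,N-n-1\}$ and $N-n$. By (6), $n$ is the unique maximizer of $\gamma_j$, so (1) gives $\mathbb E_F[h(\tau)]\ge h(n)$. Inequality (8) is now an equality at $n$ and is strict at every other finite $j$. Therefore $\mathbb E_F[\delta^\tau]\le\delta^n$, with equality only if $\tau\in\{n,\infty\}$ almost surely. In that case, equality also requires $\mathbb P_F(\tau=n)=1$.

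Call a history of at most $n$ positive values *deviant* if $\pi$ and $\pi_n$ have different stopping probabilities there but agree on all its proper prefixes. Suppose that a deviant history exists. Choose one with the fewest distinct values, and let $F$ be uniform on the set $Q$ of those values.

Every deviant history with entries in $Q$ contains all of $Q$. On $\{\tau\ne n\}$, the first $\min\{\tau,n\}$ values almost surely begin with a deviant history, so $M_\tau=M_n=\max Q$. Hence
$$0\le V_F^\pi-V_F^{\pi_n}=(\max Q)\,(\mathbb E_F[\delta^\tau]-\delta^n).$$
It follows that $\tau=n$ almost surely under $F$. This is a contradiction, because the chosen history is reached with positive probability. ∎

### A.5 Proof of Theorem 2

Under a point mass, the performance ratio is $\mathbb E_F[\delta^{\tau-1}]$. Theorem 1 therefore gives the upper bound.

For the lower bound, it suffices to show that $\delta\,\mathbb E[M_j]\ge V_F^*$ for $j\ge n_0$ and $F\in\mathcal F_{\rm mhr}$, since then $V_F^{\pi_j}\ge\delta^{j-1}V_F^*$. By the equation defining $V_F^*$, this is equivalent to
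$$\mathbb E\big(v-\delta\,\mathbb E[M_j]\big)^+\le\mathbb E[M_j]/N.\tag{9}$$

Write $v=g(E)$. On nondecreasing functions $g$, the right side of (9) is linear and the left side is sublinear. Every admissible $g$ is a nonnegative constant plus a nonnegative mixture of the functions $\min\{x,a\}$ with $a\in(0,\infty]$. Constants satisfy (9) with equality, so it remains to treat $g(x)=\min\{x,a\}$.

Put $p:=1-e^{-a}$. Then $\mathbb E[M_j]=\Lambda(p):=\sum_{i\le j}p^i/i\le a$, and the left side of (9) equals
$$\big(e^{-\delta\Lambda}-e^{-\Lambda}\big)+\big(e^{-\Lambda}-(1-p)\big).$$
The first bracket is at most $\Lambda e^{-\delta\Lambda}/N$. The second vanishes at $p=0$ and has derivative
$$1-e^{-\Lambda}\Lambda'\le1-(1-p)\Lambda'=p^j,$$
so it is at most $p^{j+1}/(j+1)$.

Finally, $\Lambda\ge p^jH_j$, and $1-e^{-\delta\Lambda}\ge1-e^{-\delta p}\ge p(1-e^{-\delta})$. For $j\ge n_0$, these bounds give
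$$\frac{\Lambda(1-e^{-\delta\Lambda})}N\ge\frac{p^{j+1}H_j(1-e^{-\delta})}N\ge\frac{p^{j+1}}{j+1}.$$
This proves (9). ∎

### A.6 Proof of Theorem 3

Let $f_j:=\delta^jj/(j+1)$ and $f_\infty:=0$. The policy $\pi_j$ has ratio $\kappa_\delta f_j$ on every uniform distribution, which gives the lower bound.

For the upper bound, let $\pi$ be $r$-robust, and let $V_u$ be its reward under the uniform distribution on $(0,u)$. Define $a_j$ and $\mu$ as in A.2, now with values equal to labels, and write $\bar z:=\max\{z,1\}$. Let $p_j:=\int\mathbb P_u(\tau=j)\,\mu(du)$ for $j\le\infty$. For finite $j$, (4) gives
$$p_j=\frac{\beta}{j+\beta}\int\bar z^{-j-\beta}a_j(dz).$$
Therefore
$$\int\frac{V_u}u\,\mu(du)=\sum_j\frac{\delta^j\beta}{j+1+\beta}\int z\,\bar z^{-j-1-\beta}a_j(dz)\le\sum_j\delta^j\frac{j+\beta}{j+1+\beta}\,p_j\le\beta+\sum_jf_jp_j .$$

Choose $n\ge n_{\rm unif}$ with $\nu_r\in\{n,n+1\}$. The slopes
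$$\lambda_j:=\frac{f_j-f_{j+1}}{\delta^j-\delta^{j+1}}=\frac j{j+1}-\frac{N-1}{(j+1)(j+2)}$$
increase in $j$, and $\lambda_n>0$ because $(n+1)^2>N$. Hence $f_j-\lambda_n\delta^j$ is maximized over $j\le\infty$ at $n$ and $n+1$. Theorem 1 gives $\sum_j\delta^jp_j\le\mathbb E[\delta^{\nu_r}]$, so
$$\sum_jf_jp_j\le\mathbb E[f_{\nu_r}-\lambda_n\delta^{\nu_r}]+\lambda_n\sum_j\delta^jp_j\le\mathbb E[f_{\nu_r}].$$
Thus $\inf_u\kappa_\delta V_u/u\le\kappa_\delta(\beta+\mathbb E[f_{\nu_r}])$. Let $\beta\to0$. ∎

### A.7 Proof of Theorem 4

We show that $\pi_{n,z}$ is $r_n$-robust and earns at least $\delta^nV_F^z$. Averaging over $n=\nu_r$ then gives the first claim. Put $\theta:=r_n/r_m$.

*Robustness.* If $x\ge z$, then $M_n>x$ implies $\tau=n$. If $x<z$, then $T=m$ and $M_m>x$ together imply $\tau\le m$ and $M_\tau>x$. The integrand in (2) is therefore at least $\delta^n(1-F(x)^n)$ in the first case and at least $\theta\delta^m(1-F(x)^m)$ in the second. By Proposition 1, both quantities are at least $r_n\varphi(F(x))$.

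*Comparison with $V_F^z$.* Let $q:=\mathbb P(v<z)$. We may assume $q<1$, since otherwise $V_F^z=0$. The value $v_{\tau_z}$ is independent of $(\tau_z,T)$, and $V_F^z=\varphi(q)\,\mathbb E[v_{\tau_z}]$.

Count only the reward $v_{\tau_z}$ on the event $\{\tau_z\le T\}$. By (3), the policy earns at least $V_F^z$ times
$$\frac{\delta^n(1-q^n)}{\varphi(q)}+(\delta q)^n-\theta(\delta q)^m=\delta^{n-1}\Big[1-q^n+\delta q^n+\frac{q+\dots+q^n}N-\frac{\delta n}m q^m\Big].$$
Since $m\ge N-1=\delta N$ and $n\le m$, the last two terms in the bracket have a nonnegative sum. The remaining terms sum to at least $\delta$.

Taking $z=V_F^*$ gives the lower bound on $\rho(\{F\},r)$. Theorem 1, applied to a point mass, gives the upper bound on the infimum. ∎

### A.8 Proof of Corollary 2

Theorem 4 gives the lower bound. For the upper bound, let $\psi(x):=\mathbb E(v-x)^+$. For every $x\ge0$,
$$\delta^\tau M_\tau\le\delta^\tau x+\sum_i\delta^i(v_i-x)^+.$$
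Take $x=aV_F^*$ with $a>1$. By Theorem 1 and the identity $V_F^*=\delta N\psi(V_F^*)$, every $r$-robust policy satisfies
$$V_F^\pi/V_F^*\le aC(r)+\psi(aV_F^*)/\psi(V_F^*).$$

As $\delta\to1$, the benchmark $V_F^*$ tends to the essential supremum of $F$. If $F$ has bounded support, the last term is eventually zero. Otherwise it tends to zero, because
$$\psi(aV)=a\int_V^\infty(1-F(ax))\,dx=o(\psi(V))\quad\text{as }V\to\infty.$$
Let $a\to1$. ∎

### A.9 Proof of Theorem 5

Take $\delta$ close enough to one that $tN/2\le n\le N-1$. Then $\delta^n\ge1/e$.

*Upper bound.* Apply Proposition 2 to the point mass at one, with
$$A=\frac{(1-t)\log R}{2\log\log R},\qquad K=A^2,\qquad L=\frac{\log A}{1-t},\qquad\beta=N-n .$$
For large $R$, the distributions used are supported in $[1,A^2e^{AL}]\subseteq[1,R]$. By (6), $\Gamma(\beta)=\delta^{n-1}$, and so $r_n=\delta^{n-1}h(n)$. Since $1-t\le\beta/N\le1$, we obtain
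$$\mathbb E[h(\tau)]\ge h(n)-e(4+2\log A)/A.$$
Concavity gives $h(j)\le h(n)+\beta(j-n)/N^2$. Hence
$$1-\frac{\mathbb E[\tau]}n\le\frac{2e}{t(1-t)}\cdot\frac{4+2\log A}A,$$
which is of the stated order.

*Lower bound.* Since $1-e^{-t}>te^{-t}$, we can choose $t'\in(0,t)$ with $1-e^{-t'}>te^{-t}$. Let $n':=\lceil t'N\rceil$. There is a constant $b\in(0,1)$ such that, for $\delta$ close to one,
$$n'\le(1-b)n\qquad\text{and}\qquad r_n\le(1-b)^2(1-\delta^{n'}).$$
Call a distribution $F$ on $[1,R]$ *quiet* if $q:=F(1)$ satisfies $q^{n/2}\ge1-b$. We mix two policies.

The *early* policy stops at the first value above one or at time $n'$, whichever comes first. For $x<1$, its integrand in (2) is at least $\delta^n\ge r_n\varphi(0)$. For $x\ge1$, its integrand is
$$\delta(1-F(x))\sum_{i=0}^{n'-1}(\delta q)^i\ge q^n(1-\delta^{n'})\,\varphi(F(x)).$$
So the early policy earns at least $r_nV_F^*$ when $F$ is quiet.

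The *late* policy explores $n$ alternatives. Let $Y$ and $Y'$ be the maxima of the two halves. Let $\mathcal E$ be the event that both lie in the same interval $(2^i,2^{i+1}]$ for some $0\le i<B:=\lceil\log_2R\rceil$. On $\mathcal E$, with probability $\varepsilon:=(1-t)/4$, the policy explores $n$ more alternatives before stopping. Otherwise it stops at time $n$. Counting only the new values after an extension, its reward is at least
$$V_F^{\pi_n}-\varepsilon\delta^n\,\mathbb E[\max\{Y,Y'\};\mathcal E]+\varepsilon\delta^n\,\mathbb P(\mathcal E)\,V_F^{\pi_n}.$$
Moreover,
$$\mathbb E[\max\{Y,Y'\};\mathcal E]\le2\,\mathbb E[\min\{Y,Y'\}]\le2\int_0^\infty(1-F(x)^n)^2dx .$$
The remainder term in Proposition 1 therefore covers the subtracted term. Hence the late policy earns at least $(1+\varepsilon\,\mathbb P(\mathcal E)/e)\,r_nV_F^*$ for every $F$ on $[1,R]$. If $F$ is not quiet, then $\mathbb P(Y>1)>b$, and the Cauchy–Schwarz inequality gives $\mathbb P(\mathcal E)\ge b^2/B$.

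Let $\eta:=\varepsilon b^2/(eB)$. Use the early policy with probability $\eta/(1+\eta)$ and the late policy otherwise. If $F$ is quiet, both components meet the guarantee $r_n$. If it is not, the contribution of the late component alone does. Under the point mass at one, the early policy stops at $n'$ and the late policy stops at $n$. The relative saving is therefore at least $b\eta/(1+\eta)\ge b_1/\log R$. ∎
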